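\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Logic}{ATLK^{\mathit{fin}}_{pr}}
\newcommand{\req}{\mathit{req}}
\newcommand{\ful}{\mathit{ful}}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\Lp}{\mathit{Loop}}
\newcommand{\Det}{\mathit{Det}}
\newcommand{\Del}{\mathit{Delegate}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}

\title{Strategies of Hierarchical Coalitions under\\
Partial Observability and Finitary Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness is finitary when the delays along each path have a bound, which the
agents do not know. Agents with partial observability and perfect recall can
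exploit such a bound, but may need infinite memory to do so. We consider finite
models with strong fairness constraints on states, $\omega$-regular goals, and
coalitions of any size whose observations are hierarchically ordered. We prove
that it is decidable whether the coalition can enforce its goal under finitary
fairness. We also prove that the size of the delays is irrelevant: if the
coalition can win against each known bound that holds eventually, then it can win
on any given countable union of closed sets of fair paths, and so against any
prescribed growth of the delays. This implication fails for two agents with
incomparable observations.
\end{abstract}

\section{Introduction}

Busard, Pecheur, Qu and Raimondi combined strategies, partial observability and
fairness constraints on states in the logic $ATLK^F_{po}$~\cite{BPQR}. Their
strategies are memoryless. With perfect recall, the existence of a winning
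strategy is undecidable in general~\cite{PnR,DT}. It is decidable for
$\omega$-regular goals if the coalition is \emph{hierarchical}, that is, if each
agent observes everything that the next one observes~\cite{PeR,PnR,KV,BMM}.
Ordinary fairness can then be made part of the goal. This cannot be done for the
\emph{finitary fairness} of Alur and Henzinger~\cite{AH}, which asks for an unknown
bound on the delays and is not $\omega$-regular. Games with such bounds have been
solved for two players who see the counters~\cite{CHH,CF,B14}. For Prompt-LTL,
there are algorithms for bounded guarantees in synchronous distributed
systems~\cite{JTZ} and for bounded assumptions on the environment of a single
process~\cite{FMMV}. Under partial observability, however, delays are counted
along a path that the agents do not see. Even one agent then plays against a
nondeterministic $\omega B$-automaton~\cite{BC}, and Exibard, Filiot and Khalimov
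noted that such games were not known to be decidable~\cite{EFK}. In this paper we
solve the problem for hierarchical coalitions of any size.

A card game shows what is at stake. The player sees nothing, and in each step she
waits or calls. A call wins if two cards are on the table, and otherwise clears the
table. The dealer then stays idle or moves, adding a card if fewer than two are
there. The table is initially empty, and fairness asks the dealer to move
infinitely often. No strategy wins on all fair paths: the dealer moves just once
after each call, and moves in every step once the calls have stopped. If he is
eventually never idle more than $k$ times in a row, calling every $2k+2$ steps
wins. If $k$ is unknown, the player wins by waiting longer and longer. She cannot
do so with finite memory, since the above reply to an ultimately periodic strategy
is finitarily fair. Finally, if the idle periods grow at some known rate, she wins
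by letting her waits grow faster.

We show that these last three situations are equivalent for every finite model,
$\omega$-regular goal and hierarchical coalition, and that one can decide whether
the coalition wins in them. The first two resemble the two forms of partial
synchrony of Dwork, Lynch and Stockmeyer~\cite{DLS}: a known bound that holds
eventually, and a bound that is unknown. The third gives a precise form to the
reading of a fair dealer as a random one in~\cite{BPQR}. A coalition that wins
under finitary fairness can also win almost surely against random dealers who meet
each constraint with a uniformly positive chance, even though the finitarily fair
paths may have probability zero.

The main obstacle appears with the second agent. The classical proofs remove the
best informed agent by memoryless determinacy, whereas playing against a bound $k$
can require memory that grows with $k$~\cite{CF}. We prove a selection theorem that
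makes this memory independent of $k$, at the price of changing the bound.
Trade-offs of this kind were conjectured by Colcombet and L\"oding. For the player
who keeps the counters bounded, Fijalkow, Horn, Kuperberg and Skrzypczak refuted
them in general and proved them over thin trees~\cite{FHKS}. Our theorem concerns
the other player, over arbitrary trees with boundedly many states at each node.

Section~\ref{sec:logic} defines the models and the logic $\Logic$.
Section~\ref{sec:mc} gives the algorithm, its proof and its consequences, and shows
that the hierarchy assumption cannot be dropped. Section~\ref{sec:end} lists some
remaining questions.

\section{Syntax and Semantics}\label{sec:logic}

\paragraph{Syntax}
$\Logic$ has the formulae of $ATLK^F_{po}$~\cite{BPQR}. They are built from atomic
propositions with Boolean, CTL and knowledge operators, and with strategic
operators $\langle\Gamma\rangle\psi$, where $\Gamma$ is a set of agents and $\psi$
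is a next, globally, until or weak until formula.

\paragraph{Models and notation}
A model has finite sets of agents, states and actions, a set of initial states, a
valuation, and a transition relation labelled by joint actions. We write $S$ for
the set of states. Each agent $i$ has an equivalence $\sim_i$ on $S$, and the same
nonempty set of enabled actions in $\sim_i$-equivalent states. Every joint action
made of enabled actions has a successor. There are finitely many \emph{strong
fairness constraints} $(R_j,F_j)$, with $R_j,F_j\subseteq S$. The unconditional
constraints of~\cite{BPQR} are those with $R_j=S$. We identify a path with its
sequence of states.

A state carries the \emph{colour} $\req_j$ if it is in $R_j$, and $\ful_j$ if it is
in $F_j$. The following notions apply to any sequence of sets of colours, and so to
paths. A \emph{$j$-streak} is an interval of positions none of which carries
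$\ful_j$. Its \emph{weight} is the number of its positions that carry $\req_j$. The
\emph{delay} $d_j(t)$ is the supremum of the weights of the $j$-streaks starting at
position $t$, and the \emph{cost} of the sequence is the supremum of all its delays
(with $\sup\emptyset=0$). An infinite sequence is
\begin{itemize}
\item \emph{fair} if all its delays are finite, that is, if $\ful_j$ occurs
infinitely often whenever $\req_j$ does;
\item \emph{$g$-fair}, for $g:\mathbb N\to\mathbb N$, if $d_j(t)\le g(t)$ for all
$j$ and all but finitely many $t$;
\item \emph{finitarily fair} if it is $k$-fair for some constant $k$.
\end{itemize}
Thus a sequence is $k$-fair iff it has a suffix of cost at most $k$. Every $g$-fair
sequence is fair.

A set of infinite sequences is \emph{closed} if it contains every sequence all of
whose prefixes are prefixes of members. A closed set of fair paths is therefore a
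safety property that implies fairness, such as a scheduling discipline. A
\emph{fair $F_\sigma$ set} is a countable union of closed sets of fair sequences.
The $g$-fair sequences form such a set for each $g$, and so do the finitarily fair
ones.

A \emph{strategy} of agent $i$ maps each nonempty finite sequence of
$\sim_i$-classes to an action enabled in the last class. A strategy of a coalition
consists of one strategy for each member. Its \emph{outcomes} are the paths along
which the members follow it; the other agents and the nondeterminism are
unrestricted, and we call them the \emph{dealer}. The strategy \emph{enforces}
$W\subseteq S^\omega$ \emph{from} $S_0\subseteq S$ \emph{on} a set $X$ of paths if
every outcome that starts in $S_0$ and lies in $X$ lies in $W$. A coalition is
\emph{hierarchical} if its members can be numbered $1,\dots,r$ so that
${\sim_1}\subseteq\dots\subseteq{\sim_r}$. We treat the empty coalition as one agent
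with a single action.

\paragraph{Semantics}
Formulae are evaluated at states. We put $s\models\langle\Gamma\rangle\psi$ iff
some strategy of $\Gamma$ enforces $\psi$ from $\{s'\mid s'\sim_\Gamma s\}$ on the
finitarily fair paths, where ${\sim_\Gamma}=\bigcap_{i\in\Gamma}{\sim_i}$. The
other operators are interpreted as in~\cite{BPQR}. For them the two kinds of
fairness agree: if a fair path has an $\omega$-regular property, then so does an
ultimately periodic fair path, which is finitarily fair.

\section{Model Checking $\Logic$}\label{sec:mc}

Our main result is the following.

\begin{theorem}\label{thm:main}
Take a finite model, a hierarchical coalition $\Gamma$, a set $S_0\subseteq S$ and
an $\omega$-regular goal $W\subseteq S^\omega$. The following are equivalent.
\begin{enumerate}
\item[(1)] For every $k$, some strategy of $\Gamma$ enforces $W$ from $S_0$ on the
$k$-fair paths.
\item[(2)] Some strategy of $\Gamma$ enforces $W$ from $S_0$ on the finitarily fair
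paths.
\item[(3)] For every fair $F_\sigma$ set $X$, some strategy of $\Gamma$ enforces
$W$ from $S_0$ on $X$.
\end{enumerate}
It is decidable whether they hold. If they do and $g$ is computable, then a
computable strategy enforces $W$ from $S_0$ on the $g$-fair paths.
\end{theorem}

The algorithm turns the model into a game and then alternates two sub-algorithms.
$\Det$ makes the automaton of the game deterministic, and $\Del$ removes the best
informed agent.

\paragraph{From models to games}
An \emph{automaton} is a finite nondeterministic automaton on infinite words whose
transitions carry sets of colours. Each such set consists of one \emph{priority}, a
positive integer, and any number of colours $\req_j$, $\ful_j$. An infinite
sequence, and in particular a run, is \emph{accepting} if the greatest priority
occurring infinitely often in it is even.

A \emph{game} with $r\geq1$ agents consists of finite nonempty action sets $A_i$,
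finite observation sets $O_i$ with maps $O_1\to\dots\to O_r$, and an automaton
$\Aut$ over $\Sigma=A_1\times\dots\times A_r\times O_1$. A \emph{profile} is a tuple
of maps $\sigma_i:O_i^*\to A_i$. In each round the agents act according to their
past observations. The dealer then chooses any $o\in O_1$, and each agent observes
its image. Given the profile, agent $1$ can reconstruct the whole word played so
far.

A profile \emph{beats} a set $X$ of colour sequences if no word it can produce has
an accepting run with colour sequence in $X$. The game is \emph{weakly won} if, for
each $k$, some profile beats the $k$-fair sequences. It is \emph{strongly won} if
each fair $F_\sigma$ set is beaten by some profile. We call $G'$ a \emph{reduct} of
$G$ if
\[
G\text{ weakly won}\Rightarrow G'\text{ weakly won}
\qquad\text{and}\qquad
G'\text{ strongly won}\Rightarrow G\text{ strongly won}.
\]
This relation is transitive.

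An instance of Theorem~\ref{thm:main} gives a game with $O_i=S/{\sim_i}$. In round
$t$ the automaton guesses a state $s_t$ in the class chosen by the dealer. It
requires that $s_0\in S_0$, and that $s_t$ for $t>0$ is a successor of $s_{t-1}$
under the actions just played; a disabled action of agent $i$ is read as a fixed
enabled action of the current $\sim_i$-class. The transition carries the colours of
$s_t$, and the priority given by a deterministic parity automaton for the
complement of $W$. Accepting runs then correspond to outcomes that violate $W$. So
(1) says that the game is weakly won. Also, (3) holds if the game is strongly won:
by compactness, the colour sequences that agree with some path of $X$ on the
colours $\req_j,\ful_j$ form a fair $F_\sigma$ set.

\paragraph{Making the automaton deterministic}
This step uses the stabilization of idempotents, which goes back to Leung and
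Simon, and a descent through $\J$-classes, as in the theory of cost
functions~\cite{K,C}. Let $Q$ and $C$ be the sets of states and colours of $\Aut$.
The \emph{triple} of a finite path of $\Aut$ is $(p,\gamma,q)$, where $p$ and $q$
are its ends and $\gamma\subseteq C$ is the union of its colours. The subsets of
$Q\times2^C\times Q$ form a finite monoid $\Mon$ under the product
\[
xy=\{(p,\alpha\cup\beta,q')\mid(p,\alpha,q)\in x,\ (q,\beta,q')\in y\},
\]
which is monotone for inclusion. A set $\gamma$ is \emph{balanced} if
$\req_j\in\gamma$ implies $\ful_j\in\gamma$ for all $j$. For an idempotent $e$, let
$\Lp(e)$ be the set of $(q,\gamma,q)\in e$ with $\gamma$ balanced, and let
$e^\sharp=e\,\Lp(e)\,e$. Then $e^\sharp\subseteq e$. We call $e$ \emph{stable} if
$e^\sharp=e$.

\begin{lemma}\label{lem:rank}
One can compute a number $h$ and a map $\rk:\Mon\to\{0,\dots,h-1\}$ such that
$\rk(xy)\ge\max(\rk(x),\rk(y))$, every idempotent of even rank is stable, and every
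idempotent $e$ of odd rank satisfies $\rk(e^\sharp)>\rk(e)$.
\end{lemma}

\begin{proof}
Write $x\le_\J y$ if $x\in\Mon y\Mon$. We use two standard facts on finite
monoids~\cite{Pin}. If $x\in e\Mon$ is $\J$-equivalent to $e$, then $e\in x\Mon$.
If $e,f$ are $\J$-equivalent idempotents, then $e=ab$ and $f=ba$ for some $a,b$.

For $L=\Lp(e)$ we have $L\subseteq LLL\subseteq LeL$ and $L\subseteq e$. Hence
$e^\sharp e^\sharp=eLeLe=e^\sharp$. Also $ee^\sharp=e^\sharp e=e^\sharp$. If
$e^\sharp$ is $\J$-equivalent to $e$, then $e=e^\sharp z$ for some $z$, and
$e^\sharp=e^\sharp e=e^\sharp e^\sharp z=e$. So $e^\sharp<_\J e$ when $e$ is
unstable.

Next let $e=ab$ be stable and let $f=ba$ be idempotent. A triple
$(q,\gamma,q)\in\Lp(e)$ is the product of some $(q,\alpha,q')\in a$ and
$(q',\beta,q)\in b$, and then $(q',\gamma,q')\in\Lp(f)$. Thus
$\Lp(e)\subseteq a\,\Lp(f)\,b$, and
$f=bea=be\,\Lp(e)\,ea\subseteq bea\,\Lp(f)\,bea=f^\sharp$. So the idempotents of a
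$\J$-class are all stable or all unstable.

Number the $\J$-classes from $0$ so that lower classes get larger numbers. Give
class $i$ rank $2i+1$ if it contains an unstable idempotent, and rank $2i$
otherwise.
\end{proof}

Suppose that a colour sequence is divided into finite pieces of cost at most $b$,
and that the sequence of the unions of the pieces has cost at most $a$. A
$j$-streak meets at most two pieces partly, and at most $a$ of the pieces inside it
contain $\req_j$. Therefore
\begin{equation}\label{eq:cost}
\text{the whole sequence has cost at most }(a+2)b. \tag{$*$}
\end{equation}

\begin{lemma}\label{lem:stable}
There is a constant $\Lambda$ such that, whenever all products $y_i\cdots y_{i'}$
with $1\le i\le i'\le m$ have even rank, each triple of $y_1\cdots y_m$ is a product
of triples $\tau_i\in y_i$ whose sequence of colour sets has cost at most
$\Lambda$.
\end{lemma}

\begin{proof}
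By Simon's theorem~\cite{Si}, the word $y_1,\dots,y_m$ has a factorization tree, of
height bounded in terms of $\Mon$ alone, in which each inner node either has two
children or has children that all evaluate to the same idempotent. Split the given
triple from the root downwards. At a node with $n>2$ children, the common
idempotent $e$ is stable. So the triple can be written $\tau\lambda^{n-2}\tau'$
with $\tau,\tau'\in e$ and $\lambda\in\Lp(e)$. This splitting has cost at most $2$,
and so has any splitting at a binary node. By~\eqref{eq:cost}, each level of the
tree multiplies the cost by at most $4$.
\end{proof}

We now describe a machine that reads a word $w\in\Sigma^\omega$. It has
\emph{levels} $0,\dots,h-1$, each with a register that is initially empty. A
\emph{block} is an interval of rounds together with a value in $\Mon$. Adjacent
blocks are multiplied by joining their intervals and multiplying their values. In
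each round, level $0$ receives the one-round block whose value is the set of
triples of the transitions on the current letter. A level $\ell$ that receives a
block appends it to the contents of its register, if any, and obtains a block of
value $x$.
\begin{itemize}
\item If $\rk(x)>\ell$, it passes this block to level $\ell+1$ and empties its
register.
\item Otherwise, if $\ell$ is odd, a \emph{cut} may be made: $x$ is replaced by some
$z\subseteq x$ with $\rk(z)>\ell$, the block is passed on, and the register is
emptied.
\item If neither happens, the block is stored and the round ends. Level $\ell$ is
then \emph{active} in this round.
\end{itemize}
Cuts are prescribed by an \emph{annotation} $(z_\ell)_\ell\in\Mon^h$ of each letter.
The cut to $z_\ell$ is made if it is allowed, and is ignored otherwise.

Level $\ell$ receives consecutive blocks of rank at least $\ell$. Hence all
consecutive products of the blocks accumulated in its register have rank exactly
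$\ell$. Let $\ell^*$ be the highest level that is active infinitely often. It
receives infinitely many blocks $y_1,y_2,\dots$ and passes on finitely many.
Consider the following condition on annotated words.
\begin{quote}
(C) For some $i_0$ there are triples $(q_i,\gamma_i,q_{i+1})\in y_i$, $i\ge i_0$,
such that $\Aut$ can reach $q_{i_0}$ on the prefix of $w$ before block $i_0$, and
the sequence $(\gamma_i)$ is fair and accepting.
\end{quote}
A nondeterministic B\"uchi automaton can simulate the machine and guess $\ell^*$,
$i_0$ and the triples. So (C) is recognized by a complete deterministic parity
automaton $\mathcal D$, say with priorities in $\{0,\dots,2m-1\}$.

The game $\Det(G)$ differs from $G$ in two ways. The dealer also chooses the
annotation, which only agent $1$ observes. The new automaton runs the machine and
$\mathcal D$, and in a round with active level $\ell$ it emits the priority
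\[
2m(\ell+1)+1\ \text{ if $\ell$ is odd},\qquad
2m(\ell+1)+c\ \text{ if $\ell$ is even}.
\]
Here $c$ is the greatest priority of $\mathcal D$ after the last earlier round with
active level at least $\ell$ (or from the start), up to and including the current
round. A run is thus accepting iff $\ell^*$ is even and (C) holds.

We call the priorities of the odd levels \emph{timed}. The new automaton has one
fairness constraint for each timed priority $p$, requested by $p$ and fulfilled by
every greater priority. A run is thus fair iff $\ell^*$ is even. A complete
deterministic automaton whose constraints arise in this way from a set of odd
priorities is called a \emph{timed parity automaton}.

\begin{theorem}\label{thm:det}
$\Det(G)$ is a reduct of $G$.
\end{theorem}

\begin{proof}
\emph{Weak winning.} Given $k$, put $K_\ell=(\max(k,\Lambda)+3)^\ell$. We show that
if an annotation of $w$ has an accepting $k$-fair run, then $w$ has an accepting
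$2K_h$-fair run in $\Aut$. A profile that beats the $2K_h$-fair sequences in $G$
then beats the $k$-fair ones in $\Det(G)$, by ignoring the annotations.

Every triple in the value of a block is the triple of a path of $\Aut$ over its
interval. We claim that, for blocks received by level $\ell$ that start late
enough, this path can be chosen of cost at most $K_\ell$. This is clear for
$\ell=0$. The value of a block passed on by level $\ell$ is contained in a product
$x_1\cdots x_nx_{n+1}$ of received blocks, of which the first $n\geq0$ were in the
register. If $\ell$ is odd, $k$-fairness gives $n\le k$. If $\ell$ is even,
Lemma~\ref{lem:stable} applies to $x_1,\dots,x_n$. In both cases each triple splits
into $n+1$ triples with cost at most $\max(k,\Lambda)+1$, and~\eqref{eq:cost} gives
the claim for $\ell+1$.

Now $\ell^*$ is even and (C) holds. The set $\gamma$ of colours that occur in
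infinitely many $\gamma_i$ is balanced, and its greatest priority is even. From a
late index on, divide the triples of (C) into consecutive finite groups, each with
union of colours $\gamma$. By Lemma~\ref{lem:stable}, the claim
and~\eqref{eq:cost}, the product of each group is the triple of a path of cost at
most $(\Lambda+2)K_{\ell^*}\le K_h$. The concatenation of these paths is accepting.
As $\gamma$ is balanced, its cost is at most $2K_h$. Its first state is reachable
on the preceding prefix of $w$, so it is a suffix of the required run.

\emph{Strong winning.} Let $X=\bigcup_iX_i$, where the $X_i$ are closed sets of
fair sequences. Let $Y_s$ be the set of suffixes, from position $s$, of members of
$X_0\cup\dots\cup X_s$. By compactness it is a closed set of fair sequences. Call a
path of $\Aut$ over the rounds $[s,t)$ of $w$ \emph{compliant} if its colour
sequence is a prefix of a member of $Y_s$. Subpaths of compliant paths are
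compliant.

Annotate $w$ by this rule: make a cut whenever some allowed $z$ contains the
triples of all compliant paths over the interval of the block, and use the first
such $z$ in a fixed order. The rule depends only on the letters read so far. By
induction, the value of every block contains the triples of all compliant paths
over its interval.

We claim that $\ell^*$ is even for every $w$. Suppose that it is odd, and that its
register accumulates blocks $x_1,x_2,\dots$ forever, starting at round $s$. By
Ramsey's theorem there are $i_0<i_1<\cdots$ and an idempotent $e$ with
$x_{i_a+1}\cdots x_{i_b}=e$ for all $a<b$. Then $\rk(e)=\ell^*$. Let $[s,t_a)$ be
the interval of $x_1\cdots x_{i_a}$. For all $a\ge1$ this product has the same value
$u$, and $ue=u$. Say that a path from round $s$ \emph{loops} if, for some
$1\le a<b$, it is in the same state at $t_a$ and $t_b$ and the union of its colours
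in between is balanced. An infinite path whose prefixes are all compliant is fair,
so it loops by the pigeonhole principle. By K\"onig's lemma there is $b$ such that
every compliant path over $[s,t_b)$ loops. The triples of the compliant paths over
$[s,t_{b+1})$ therefore lie in $z=u\,\Lp(e)\,e=ue^\sharp$. Since $z\subseteq u$ and
$\rk(z)\ge\rk(e^\sharp)>\ell^*$, the rule makes a cut. This contradiction proves the
claim.

Let $X'$ be the set of colour sequences of the runs on all words annotated by the
rule. It is a continuous image of $\Sigma^\omega$, hence closed, and its members are
fair by the claim. Suppose that $w$ has an accepting run with colours in $X$. All
sufficiently late subpaths of this run are compliant, so its triples witness (C),
and the run on the annotated word is accepting. A profile that beats $X'$ in
$\Det(G)$ thus gives one that beats $X$ in $G$: agent $1$ computes the annotations
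himself.
\end{proof}

\paragraph{Selecting histories}
Agent $2$ can take over the decisions of agent $1$ if he needs to consider only
boundedly many of the histories that agent $1$ may have seen. We isolate this task
as a process on tokens. Let $P$ be a finite set of priorities in which some odd
ones are timed, including the least priority if $P\ne\emptyset$. As above, the cost
of a sequence over $P$ is the supremum of the numbers of occurrences of a timed
priority in an interval with no greater priority.

A \emph{process of width $n$} is played by an adversary and a \emph{selector}. It
starts with no tokens, and each round has three steps.
\begin{enumerate}
\item The adversary replaces each remaining token by finitely many
\emph{children}, each with a priority in $P$. The selector may \emph{reject} some
children, which disappear.
\item The adversary may delete further children and add finitely many \emph{fresh}
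tokens, which have no parent. He gives each token a \emph{type}, using at most $n$
types in this round.
\item The selector performs \emph{merges}. In a merge, a token disappears into
another token of the same type.
\end{enumerate}
A \emph{thread} starts at any token, follows it through the merges of its round,
moves to a child that survives the first two steps of the next round, and so on.
Its priorities are those of the children to which it moves. A \emph{lineage} is a
thread that follows no merge, that is, a chain of parents and children.

\begin{theorem}\label{thm:select}
From $P$ and $n$ one can compute $N$ such that, for every $k$, there are a selector
and a number $K$ with the following properties against every adversary.
\begin{enumerate}
\item[(S0)] At most $N$ tokens remain after each round.
\item[(S1)] Every lineage has cost at most $K$.
\item[(S2)] A child is not rejected if it would extend a thread that starts at a
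fresh token to a thread of cost at most $k$.
\item[(S3)] If there is an infinite accepting thread of cost at most $k$, then there
is an infinite accepting lineage.
\end{enumerate}
\end{theorem}

What matters is that $N$ does not depend on $k$. Keeping a few representative paths
is an idea of Muller and Schupp~\cite{MS}. The marks and flashes below come from
Safra's construction~\cite{Sa}, and the treatment of an overflow as an increment of
the next counter comes from the scores of Boja\'nczyk~\cite{B15}.

We first deal with untimed priorities, using a variant of the process. The
priorities are now $0$ and the members of a finite set $H$ of positive integers.
There are no rejections. The adversary gives each token a \emph{height} in
$\mathbb N$, which must be $0$ for a child with priority in $H$. In place of the
selector there is a \emph{sorter}. It performs merges, which we call
\emph{adoptions}, and partitions the remaining tokens into \emph{cells}. The
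adversary may then merge tokens within a cell, and threads follow these merges too.

An \emph{event} of a thread is an adoption that it follows, or a move to a child
with priority in $H$. The thread is \emph{$\kappa$-tame} if, from its first event
on, the height of its token never exceeds by more than $\kappa$ the height of the
token reached at its latest event. It is \emph{demanding} if it is $\kappa$-tame, it
has infinitely many events, and the greatest priority occurring infinitely often on
it is even, possibly $0$.

\begin{lemma}\label{lem:sort}
Let $m=|H|+n$. For every $\kappa$ there is a sorter that uses at most $(2n+2)^m$
cells in each round, adopts only into tokens of height at most $2\kappa m$, and
ensures the following: if there is a demanding thread, then there is an infinite
lineage on which the greatest priority occurring infinitely often is even and
positive.
\end{lemma}

\begin{proof}
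We use induction on $m$. If $n=0$ there are no tokens. If $H=\emptyset$, use one
cell and no adoptions, so that there are no events. Otherwise let $D=\max H$. If $D$
is odd, use the sorter for $H\setminus\{D\}$ and present the children of priority
$D$ to it as fresh tokens. A demanding thread sees $D$ finitely often, so it has a
suffix that is demanding for that sorter.

Let $D$ be even. Let $\mathcal U$ be the sorter for $(H\setminus\{D\},n)$ and
$\mathcal V$ the sorter for $(H,n-1)$. Both adopt into heights at most
$\theta=2\kappa(m-1)$.

\emph{Processes with fresh tokens only in the first round.} We build a sorter
$\mathcal F$ for this case. In the first round, all tokens are unmarked and are
given to $\mathcal U$. Later, a child is \emph{marked} if its height is at most
$\theta+\kappa$ and it has priority $D$ or a marked parent. In particular, all
children of priority $D$ are marked.

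If the marked tokens have $n$ types, there is a \emph{flash}. Every unmarked token
is adopted into a marked token of its type, and all marks are erased. Both
$\mathcal U$ and $\mathcal V$ are restarted, and all remaining tokens are given to
$\mathcal U$ as fresh. If there is no flash, the marked tokens, which have at most
$n-1$ types, are given to $\mathcal V$, and the unmarked ones to $\mathcal U$. A
token is presented as fresh if its parent belonged to the other sorter. The cells
of $\mathcal F$ are those of $\mathcal U$ and those of $\mathcal V$.

Suppose that there are infinitely many flashes. All tokens descend from those of
the first round, so K\"onig's lemma gives an infinite lineage. It is marked at each
flash, and hence sees $D$ between any two flashes, as required.

Suppose that there are finitely many flashes, and take a demanding thread. After
the last flash, its events lead to heights at most $\theta$. So from some point on
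its height is at most $\theta+\kappa$, and once marked it stays marked. It therefore
has a suffix that is a demanding thread of $\mathcal U$ or of $\mathcal V$, and the
induction hypothesis applies.

\emph{General processes.} Keep a list of \emph{slots}, each running a copy of
$\mathcal F$. A child belongs to the slot of its parent. The fresh tokens of a round
form a new slot, with a new copy of $\mathcal F$, at the end of the list. Call a
token \emph{low} if its height is at most $\theta+2\kappa$. In each round, proceed
as follows.
\begin{enumerate}
\item[(a)] For each type that has a low token, choose such a token in the earliest
possible slot. All tokens of this type in later slots are adopted into it.
\item[(b)] Unite all slots that now have no low token into one slot, placed at the
position of the earliest of them. Give it a new copy of $\mathcal F$, for which all
its tokens are fresh.
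\item[(c)] Run the copy of $\mathcal F$ in each slot, and take all their cells.
\end{enumerate}
After (a), each type has low tokens in at most one slot. So at most $n+1$ slots
remain after (b), and there are at most $(n+1)\cdot2(2n+2)^{m-1}$ cells. All
adoptions are into heights at most $\theta+2\kappa=2\kappa m$.

Take a demanding thread. The position of its slot in the list never increases, and
it decreases when the thread is adopted in (a). So this happens finitely often.
Afterwards its events lead to heights at most $\theta+\kappa$, and by tameness its
token is eventually always low. From then on its slot is never restarted in (b).
Thus it has a suffix that is a demanding thread of a single copy of $\mathcal F$,
which provides the lineage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
We use induction on $|P|$, for all $n$ at once. If $P=\emptyset$ there are no
children, and it suffices to keep one token of each type. Otherwise let $p$ be the
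greatest timed priority, and let $H$ and $P'$ be the sets of priorities above and
below $p$. Put
\[
m=|H|+n,\qquad n'=n(2n+2)^m,\qquad \kappa=k+1,\qquad B=2\kappa m+\kappa .
\]
Take the sorter of Lemma~\ref{lem:sort}, to which we present all priorities up to
$p$ as $0$. Take also copies $\mathcal S_0,\dots,\mathcal S_B$ of the selector for
$P'$, $n'$ and $k$, with constants $N'$ and $K'$. The copy $\mathcal S_c$ will hold
the tokens of height $c$.

\emph{The selector.} Fresh tokens and children with priority in $H$ get height $0$.
Consider any other child, and let $c$ be the height of its parent. If its priority
is $p$, it gets height $c+1$. If its priority is in $P'$, it is submitted to
$\mathcal S_c$; it gets height $c+1$ if $\mathcal S_c$ rejects it, and height $c$
otherwise. Call a token \emph{new} unless it is a child that was submitted to a copy
and not rejected by it. Our selector rejects exactly the children of height greater
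than $B$. After the adversary's second step, it merges in three stages.
\begin{enumerate}
\item[(i)] Run the sorter. The pair formed by the type and the cell of a remaining
token is its \emph{refined type}. There are at most $n'$ refined types.
\item[(ii)] Give the remaining tokens of height $c$ to $\mathcal S_c$, with their
refined types, presenting the new ones as fresh. Perform the merges of
$\mathcal S_c$.
\item[(iii)] For each refined type, choose a token of least height $c$, and merge
into it all tokens of this refined type that have height at least $c+2$.
\end{enumerate}
For the sorter, (ii) and (iii) are merges by the adversary within cells. For
$\mathcal S_c$, the tokens lost in (i) are deleted, and those lost in (iii) get no
children. So each component takes part in a legal process.

\emph{(S0).} After (iii), each refined type occurs at no more than two heights. So
we can take $N=2n'N'$, which does not depend on $k$.

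\emph{(S1).} Let $q$ be timed, so that $q\le p$, and take an interval of a lineage
with no priority above $q$. Along it, the height increases by one at each new token
and is otherwise constant. So it has at most $B$ new tokens, and they divide it into
at most $B+1$ lineages of the copies. We can take $K=B+(B+1)K'$.

\emph{A potential.} Take a thread of cost at most $k$. Call it \emph{native} at a
given moment if it has started at a fresh token or moved to a new child, and has
followed no merge of (i) or (iii) since it last did so. Since that time, it has
been a thread of one copy $\mathcal S_c$ starting at a token that is fresh for this
copy. By (S2) for $\mathcal S_c$, this copy does not reject its next child. Let
$\Phi$ be the height of the thread's token, plus $1$ if the thread is not native.
\begin{itemize}
\item A move to a child that is not new, or a merge of (ii), leaves $\Phi$
unchanged.
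\item A move to a child rejected by a copy leaves $\Phi$ unchanged. The height grows
by one, but the thread was not native and becomes native.
\item A move to a child of priority $p$ increases $\Phi$ by at most one.
\item A merge of (iii) decreases $\Phi$, since the height drops by at least two.
\end{itemize}
The only other steps are the events. An event leads to some height $c\le2\kappa m$,
with $\Phi\le c+1$. A stretch without events has no priority above $p$, so it has at
most $k$ occurrences of $p$. Hence the thread is $\kappa$-tame.

\emph{(S2).} At a fresh token, $\Phi=0$. By the above, all heights assigned along a
thread of cost at most $k$ from such a token are at most $2\kappa m+1+k=B$. This
includes the height assigned to a child before the decision to reject it.

\emph{(S3).} Take an infinite accepting thread of cost at most $k$. If it has
infinitely many events, it is demanding, and Lemma~\ref{lem:sort} gives an accepting
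lineage. Otherwise its priorities are eventually at most $p$. As $p$ is odd, they
are eventually in $P'$. From some point on, then, $\Phi$ never increases, so the
thread follows finitely many merges of (iii). After that it meets at most one
rejection by a copy, since it then stays native. So it has a suffix that is a thread
of a single $\mathcal S_c$. Property (S3) for this copy gives an accepting lineage,
which is also a lineage of the whole process.
\end{proof}

\paragraph{Removing the best informed agent}
Let $G$ have $r\ge2$ agents and a timed parity automaton $\Aut$, with set of states
$Q$ and initial state $q_0$. Let $P$ be its set of priorities. We add an unused least
priority and declare it timed, shifting the others by $2$ if necessary. Let
$N\geq1$ be given by Theorem~\ref{thm:select} for $n=|Q|$, and write
$[N]=\{1,\dots,N\}$.

The game $\Del(G)$ has the agents $2,\dots,r$. With each action, agent $2$ also
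plays a \emph{table}, which consists of maps $\alpha:[N]\to A_1$ and
$\beta:[N]\times O_1\to[N]$. The new automaton has states $Q\times[N]$ and starts in
$(q_0,1)$. In state $(q,i)$, on the letter
$((a_2,\alpha,\beta),a_3,\dots,a_r,o_2)$, it guesses some $o\in O_1$ with image
$o_2$. It takes the transition of $\Aut$ from $q$ on $(\alpha(i),a_2,\dots,a_r,o)$,
with the same colours, and replaces $i$ by $\beta(i,o)$. In effect, agent $1$
becomes a machine with $N$ states that agent $2$ reprograms in every round.

\begin{theorem}\label{thm:del}
$\Del(G)$ is a reduct of $G$.
\end{theorem}

\begin{proof}
\emph{Strong winning.} Take a profile that beats $X$ in $\Del(G)$. In $G$, agent $1$
knows the observations of agent $2$, so he can compute the tables and execute them.
Each resulting run of $\Aut$ gives a run in $\Del(G)$ with the same colours. Hence
this profile beats $X$ in $G$.

\emph{Weak winning.} Given $k$, take the selector and the number $K$ of
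Theorem~\ref{thm:select}, and a profile $\sigma$ that beats the $K$-fair sequences in
$G$. Under $\sigma$, each history $v\in O_1^*$ determines a finite run of $\Aut$. Its
last state will be the type of $v$, and its last priority the priority of $v$.

Along his own observations, agent $2$ simulates a process whose tokens are such
histories. It begins with the empty history as a fresh token. When he observes
$o_2$, the children of a token $v$ are the histories $vo$ such that $o$ has image
$o_2$. Rejected children are put back at once as fresh tokens. After each round he
gives the remaining tokens distinct numbers in $[N]$, the empty history having
number $1$.

If $v$ has number $i$, he sets $\alpha(i)=\sigma_1(v)$, and lets $\beta(i,o)$ be the
number of the token in which $vo$ would end the next round. He can determine this
number in advance, because $o$ determines his next observation. The other entries of
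the table are arbitrary. The actions $a_2,\dots,a_r$ are those of $\sigma$.

By induction, whenever a run in $\Del(G)$ under this profile is in state $(q,i)$,
the token numbered $i$ has type $q$. The run thus follows a thread with the same
priorities, except that after a rejection it starts a new thread at a fresh token.
Suppose that the run is accepting and $k$-fair. By (S2), a suffix of cost at most $k$
meets at most one rejection. So there is an infinite accepting thread of cost at
most $k$. By (S3) and (S1), there is an infinite accepting lineage of cost at most
$K$. Its tokens are histories that extend one another. Their limit gives a word
produced by $\sigma$ with an accepting $K$-fair run, contrary to the choice of
$\sigma$.
\end{proof}

\paragraph{The complete algorithm}
Algorithm~\ref{alg} combines the two transformations. Its last step is a finite
two-player game with perfect information and an $\omega$-regular condition. By the
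B\"uchi--Landweber theorem~\cite{BL}, one can compute the winner of such a game and
a finite-memory winning strategy for that player.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{a game $G$.}
\KwResult{whether $G$ is weakly won.}
\BlankLine
$G=\Det(G)$\;
\While{$G$ has at least two agents}{$G=\Det(\Del(G))$\;}
\Return whether the remaining agent can prevent the run from being both accepting
and fair
\caption{$\mathit{Solve}(G)$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:game}
If Algorithm~\ref{alg} answers yes, then $G$ is strongly won. If it answers no, then
$G$ is not weakly won. So the two properties are equivalent and decidable.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:det} and~\ref{thm:del}, the final game is a reduct of $G$, so it
suffices to consider that game. If the agent wins the last step, his strategy beats
every set of fair sequences. Otherwise the dealer has a finite-memory strategy that
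makes every run accepting and fair. Let $m$ be the number of pairs of a memory state
and an automaton state. If a $j$-streak had weight greater than $m$, two of its
requests would start from the same pair. The agent could then repeat the actions
between them forever and obtain an unfair run. So all these runs have cost at most
$m$, and no strategy beats the $m$-fair sequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (3) implies (2), and (2) implies (1). Theorem~\ref{thm:game}, applied to the
game of the model, shows that (1) is decidable and implies (3).

Call $X=\bigcup_iX_i$ \emph{effective} if one can decide, given $i$ and a finite
sequence, whether it is a prefix of a member of the closed set $X_i$. For computable
$g$ the $g$-fair colour sequences are effective: let $X_i$ require $d_j(t)\le g(t)$
for all $j$ and all $t\ge i$, and note that a prefix without a violation can be
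extended by fulfilling all constraints forever. In Theorem~\ref{thm:det}, an
effective $X$ gives a computable annotation rule, and hence an effective $X'$. In
Theorem~\ref{thm:del}, the set $X$ does not change. The finite-memory strategy of the
final game is therefore turned into a computable profile.
\end{proof}

\paragraph{Consequences}
Theorem~\ref{thm:main} evaluates a strategic operator once the states satisfying its
subformulae are known. The usual bottom-up labelling gives the following.

\begin{corollary}
Model checking $\Logic$ on finite models is decidable when every coalition in a
strategic operator of the formula is hierarchical.
\end{corollary}

The result also extends hierarchical distributed synthesis beyond $\omega$-regular
specifications. An $\omega B$-automaton is a nondeterministic automaton with
counters that can be incremented and reset. A run is accepting if each counter is
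bounded and is reset infinitely often. The complements of the languages of these
automata are the $\omega S$-regular languages~\cite{BC}.

\begin{corollary}
Take actions and hierarchical observations as in a game, and an $\omega S$-regular
specification $L\subseteq\Sigma^\omega$, given by an $\omega B$-automaton for its
complement. It is decidable whether some profile produces only words in $L$.
\end{corollary}

\begin{proof}
Read increments as requests and resets as fulfilments, and use a B\"uchi condition to
demand infinitely many resets of each counter. The question is whether some profile
beats the finitarily fair sequences. This lies between weak and strong winning, so
Theorem~\ref{thm:game} decides it.
\end{proof}

Call a probability measure on paths a \emph{random dealer} if there are
$\varepsilon>0$ and $L\ge1$ such that, for all $j$ and $t$, the probability of
$d_j(t)\ge L$ given the first $t$ states is at most $1-\varepsilon$. For instance,
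this holds if each request is followed by a fulfilment in the next step with
probability at least $\varepsilon$, whatever the history. The other choices may be
adversarial.

\begin{corollary}
If the conditions of Theorem~\ref{thm:main} hold, there is one computable strategy of
$\Gamma$ such that $W$ has probability $1$ under every random dealer supported on its
outcomes from $S_0$.
\end{corollary}

\begin{proof}
Take the strategy for $g(t)=t$. Conditioning on the prefix that ends at the $nL$-th
request of a streak gives, by induction, $\Pr(d_j(t)\ge nL)\le(1-\varepsilon)^n$. So
$\sum_t\Pr(d_j(t)>t)$ is finite for each $j$. By the Borel--Cantelli lemma, almost
every path is $g$-fair.
\end{proof}

\paragraph{Coalitions that are not hierarchical}
For arbitrary coalitions, decidability fails even without fairness
constraints~\cite{PnR,DT}. The equivalence fails too. The proof uses the comparison
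of shifted outputs from~\cite{PnR}.

\begin{theorem}
There are a finite model with one unconditional fairness constraint, a coalition of
two agents and an $\omega$-regular goal for which condition (1) of
Theorem~\ref{thm:main} holds and condition (2) does not.
\end{theorem}

\begin{proof}
Both agents have the actions \emph{wait} and \emph{call}. The dealer may start each
agent at any time, and an agent observes only whether he has been started. Once
started, agent $1$ plays the card game of the introduction, with the same fairness
constraint. The state records the last actions. The goal is the conjunction of four
$\omega$-regular conditions.
\begin{enumerate}
\item[(a)] If the agents start together, they act identically from then on.
\item[(b)] If agent $2$ starts one step after agent $1$, he repeats the actions of
agent $1$ with a delay of one step.
\item[(c)] If agent $2$ starts in the step after the first call that agent $1$ makes
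once started, they act identically from then on.
\item[(d)] If agent $1$ is started, he eventually wins the card game.
\end{enumerate}
If each agent plays $(\mathit{wait}^{2k+1}\mathit{call})^\omega$ from his start, the
goal holds on all $k$-fair paths. This gives (1).

Suppose that a strategy satisfies (2), and let $u_i^t$ be the word played by agent $i$
from his start when he is started at time $t$. Any starting times can be combined
with a dealer who always moves. So (a) and (b) give $u_1^t=u_2^t$ and
$u_2^{t+1}=u_1^t$ for all $t$, and all these words are equal to one word $u$. By (d),
$u$ begins with $\mathit{wait}^d\mathit{call}$ for some $d$. By (c),
$u=(\mathit{wait}^d\mathit{call})^\omega$. The dealer who moves just once after each
call is then finitarily fair and violates (d).
\end{proof}

\paragraph{Complexity considerations}
When the number of agents is part of the input, the problem is non-elementary already
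without fairness constraints~\cite{PeR,PnR}. The transformation $\Det$ has elementary
cost, but our bound on $N$ grows by one exponential for each timed priority. The
resulting upper bound is therefore non-elementary even for two agents. We do not
claim that it is optimal.

\section{Conclusion}\label{sec:end}

Hierarchical information makes strategies with perfect recall decidable for
$\omega$-regular goals. We have shown that it still does under finitary strong
fairness, although the winning strategies may then need infinite memory. For these
coalitions, one test decides whether they can win against every known eventual
bound, against an unknown bound, and on every fair $F_\sigma$ set. Ordinary fairness
remains a strictly harder opponent, as the card game shows.

We leave open the exact complexity for a fixed number of agents. We have also not
treated goals that ask the coalition itself to keep counters bounded, for which our
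approach would need a counterpart of Theorem~\ref{thm:select} for the other player.

\begin{thebibliography}{99}\small
\bibitem{AH} R. Alur and T. A. Henzinger (1998): \emph{Finitary fairness}. ACM
TOPLAS 20(6).
\bibitem{BMM} R. Berthon, B. Maubert and A. Murano (2017): \emph{Decidability results
for ATL* with imperfect information and perfect recall}. AAMAS.
\bibitem{B14} M. Boja\'nczyk (2014): \emph{Weak MSO+U with path quantifiers over
infinite trees}. ICALP.
\bibitem{B15} M. Boja\'nczyk (2015): \emph{Star height via games}. LICS.
\bibitem{BC} M. Boja\'nczyk and T. Colcombet (2017): \emph{Boundedness in languages of
infinite words}. Logical Methods in Computer Science 13(4).
\bibitem{BL} J. R. B\"uchi and L. H. Landweber (1969): \emph{Solving sequential
conditions by finite-state strategies}. Transactions of the AMS 138.
\bibitem{BPQR} S. Busard, C. Pecheur, H. Qu and F. Raimondi (2013): \emph{Reasoning
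about strategies under partial observability and fairness constraints}. SR 2013,
EPTCS 112.
\bibitem{CF} K. Chatterjee and N. Fijalkow (2013): \emph{Infinite-state games with
finitary conditions}. CSL.
\bibitem{CHH} K. Chatterjee, T. A. Henzinger and F. Horn (2009): \emph{Finitary winning
in $\omega$-regular games}. ACM TOCL 11(1).
\bibitem{C} T. Colcombet (2009): \emph{The theory of stabilisation monoids and regular
cost functions}. ICALP.
\bibitem{DT} C. Dima and F. L. Tiplea (2011): \emph{Model-checking ATL under imperfect
information and perfect recall semantics is undecidable}. arXiv:1102.4225.
\bibitem{DLS} C. Dwork, N. Lynch and L. Stockmeyer (1988): \emph{Consensus in the
presence of partial synchrony}. Journal of the ACM 35(2).
\bibitem{EFK} L. Exibard, E. Filiot and A. Khalimov (2021): \emph{Church synthesis on
register automata over linearly ordered data domains}. STACS.
\bibitem{FHKS} N. Fijalkow, F. Horn, D. Kuperberg and M. Skrzypczak (2015):
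\emph{Trading bounds for memory in games with counters}. ICALP.
\bibitem{FMMV} N. Fijalkow, B. Maubert, A. Murano and M. Y. Vardi (2020):
\emph{Assume-guarantee synthesis for Prompt Linear Temporal Logic}. IJCAI.
\bibitem{JTZ} S. Jacobs, L. Tentrup and M. Zimmermann (2016): \emph{Distributed
PROMPT-LTL synthesis}. GandALF, EPTCS 226.
\bibitem{K} D. Kirsten (2005): \emph{Distance desert automata and the star height
problem}. RAIRO Theoretical Informatics and Applications 39(3).
\bibitem{KV} O. Kupferman and M. Y. Vardi (2001): \emph{Synthesizing distributed
systems}. LICS.
\bibitem{MS} D. E. Muller and P. E. Schupp (1995): \emph{Simulating alternating tree
automata by nondeterministic automata}. Theoretical Computer Science 141.
\bibitem{PeR} G. L. Peterson and J. H. Reif (1979): \emph{Multiple-person
alternation}. FOCS.
\bibitem{Pin} J.-\'E. Pin (1986): \emph{Varieties of Formal Languages}. Plenum.
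\bibitem{PnR} A. Pnueli and R. Rosner (1990): \emph{Distributed reactive systems are
hard to synthesize}. FOCS.
\bibitem{Sa} S. Safra (1988): \emph{On the complexity of $\omega$-automata}. FOCS.
\bibitem{Si} I. Simon (1990): \emph{Factorization forests of finite height}.
Theoretical Computer Science 72.
\end{thebibliography}

\end{document}
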